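# Dominating column measures: how many variables does it take to serve every loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse learning algorithms select different columns for different loss functions. Werner and Ruckdeschel describe this by singular parts of column measures and ask how these can be controlled. We determine how many columns must be kept so that every loss in a class can afterwards be minimized on them up to $\varepsilon$. Consider correctly specified linear models and losses that are close to the squared loss. One such loss needs $O(1/\varepsilon)$ columns. We prove that all of them together need $\exp(\Theta(\varepsilon^{-1/4}))$ columns in the worst case, whatever the selection algorithm. The lower bound holds for an orthonormal design with entries $\pm1$. The obstruction disappears if the selected columns may interact freely: the answer then drops to $\varepsilon^{-4/3}$, up to logarithms. Without any model assumption, a gradient-free procedure built on $L_2$-Boosting keeps $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ columns that serve all Lipschitz losses, convex or not, as well as the hard ranking loss. Up to the logarithms, the absolute loss alone already needs that many.

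## 1 Introduction

A tax authority has to decide once which attributes of a declaration it records. The criterion by which its predictions are judged may change later. It may concern the expected damage, an upper quantile, or the order of the audit list. One would therefore like to select variables once and refit on them for each new loss.

Starting from this application, Werner and Ruckdeschel [23] attach a *column measure* $\nu^{(L)}$ to each loss $L$. The columns that matter for a target loss $\tilde L$ but are never selected under $L$ form the *singular part* of $\nu^{(\tilde L)}$ with respect to $\nu^{(L)}$. They argue that $L_2$-Boosting may leave such parts and ask how to control them. Their algorithm SingBoost, like the later work [22], consults the target loss during selection. Neither work says how large singular parts can be. This leaves the following question.

*Is there a column measure with small support, computed by any method, that leaves no harmful singular part for any loss?*

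For linear models the answer is no. The table gives the worst-case number of columns needed to come within $\varepsilon$ of the best linear model of $\ell_1$-norm at most one. No entry depends on the number $p$ of available columns, and $\tilde\Theta$ hides a factor of at most $\log^3(1/\varepsilon)$.

| Losses | One loss | All losses, linear refit | All losses, free refit |
|---|---|---|---|
| nearly quadratic, well specified | $\Theta(\varepsilon^{-1})$ | $\exp(\Theta(\varepsilon^{-1/4}))$ | $\tilde\Theta(\varepsilon^{-4/3})$ |
| convex Lipschitz | $\Theta(\varepsilon^{-2})$ | between $e^{c\varepsilon^{-1/3}}$ and $e^{C\varepsilon^{-1/2}}$ | $\tilde\Theta(\varepsilon^{-2})$ |
| Lipschitz | $\Theta(\varepsilon^{-2})$ | at least $e^{c\varepsilon^{-1/3}}$ | $\tilde\Theta(\varepsilon^{-2})$ |

The rates for one loss are classical, see Shalev-Shwartz, Srebro and Zhang [20]. Our main result is the exact exponent $1/4$. It rests on a statement about location estimators: the best $n$-dimensional linear space of statistical functionals approximates all nearly quadratic M-functionals with an error of order exactly $(\log n)^{-2}$.

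The closest earlier work is on omniprediction [10, 11, 18], where one forecast is post-processed for many losses. For regression, Gopalan et al. [13] show that about $\varepsilon^{-2/3}$ statistics suffice to approximate all convex Lipschitz *risks* linearly. We show that exponentially many are needed for their *minimizers*. The number of linear scores in an omnipredictor is studied in [2, 16], where nonlinear post-processing is allowed. Hu et al. [15] bound the length of universal representations and point out that a short code need not yield a small representation with linear readouts. Portfolio lower bounds [14] concern lists of solutions from which one is picked, so they do not apply when linear combinations are allowed.

For free refits we use the indistinguishability method of [10]. For convex losses, a bound of order about $\varepsilon^{-2}$ is implicit in that method. For non-convex losses, its direct application takes about $\varepsilon^{-2}$ tests with $\varepsilon^{-2}$ columns each. We reduce the total from $\varepsilon^{-4}$ to the optimal order.

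Section 2 collects what we need on Boosting and on losses, and Section 3 defines dominating sets. Section 4 contains the main theorem and its consequences. Sections 5 and 6 treat free refits. The longer proofs are in Section 9.

## 2 Preliminaries

Let $P$ be the law of a row $(X,Y)$ with $X\in[-1,1]^p$ and $Y\in[-1,1]$, where $p$ is finite but arbitrary. It may be a population law or the empirical law of a data matrix. We write $X_S$ for the columns in $S\subset\{1,\dots,p\}$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$. For a loss $L$ put
$$R_L(f)=\mathbb E L(Y,f(X)),\qquad R_L^*=\min_{\beta\in\mathbb B}R_L(X\beta),\qquad \mathbb B=\{\beta:\|\beta\|_1\le1\}.$$
We call $R_L(f)-R_L^*$ the *excess risk* of $f$. The letters $c,C$ denote positive absolute constants, and $\varepsilon>0$ is always smaller than a suitable absolute constant.

### 2.1 Boosting

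We use the relaxed form of $L_2$-Boosting. Given a response $f$, start with $f_0=0$. In step $k$, choose $h_k\in\{\pm X_1,\dots,\pm X_p\}$ to maximize $\langle f-f_{k-1},h_k\rangle$, and set $f_k=(h_1+\dots+h_k)/k$. The following bound goes back to Maurey, Jones and Barron, see [1, 8].

**Lemma 2.1.** *If $f=X\beta$ with $\beta\in\mathbb B$, then $\|f-f_k\|^2\le4/k$.*

*Proof.* The functions $r_k=k(f-f_k)$ satisfy $r_k=r_{k-1}+(f-h_k)$. We have $\langle r_{k-1},f-h_k\rangle\le0$ and $\|f-h_k\|\le2$. Hence $\|r_k\|^2\le4k$. $\square$

### 2.2 Loss functions and ranking

We consider three classes $\mathcal N\subset\mathcal C\subset\mathcal L$.

- The **nearly quadratic** losses $\mathcal N$ are the losses $\rho(y-t)$ with $\rho(0)=0$ and $\psi:=\rho'=\mathrm{id}+\varphi$, where $\varphi(0)=0$ and $\varphi$ is $\frac12$-Lipschitz on $\mathbb R$.
- The class $\mathcal C$ consists of the losses $\rho(y-t)$ with $\rho$ convex, $\rho(0)=0$, and $\rho$ $3$-Lipschitz on $[-2,2]$. It contains the squared, absolute, check and Huber losses.
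- The class $\mathcal L$ consists of all losses that are $3$-Lipschitz in each argument on $[-1,1]^2$.

For $\rho\in\mathcal N$ and a probability measure $\mu$ on $[-1,1]$, the **M-functional** $T_\rho(\mu)\in[-1,1]$ is the unique zero of $t\mapsto\int\psi(y-t)\,d\mu(y)$. This integral has the sign of $T_\rho(\mu)-t$, and
$$\Big|\int\psi(y-t)\,d\mu(y)\Big|\ge\tfrac12|T_\rho(\mu)-t|.\tag{2.1}$$
The Bayes rule is $f_\rho(x)=T_\rho(P_{Y|X=x})$. Since $\frac12\le\rho''\le\frac32$ almost everywhere, every $f\in L_2$ satisfies
$$\tfrac14\|f-f_\rho\|^2\le R_\rho(f)-R_\rho(f_\rho)\le\tfrac34\|f-f_\rho\|^2.\tag{2.2}$$

We call $\rho$ **well specified** if $f_\rho=X\beta$ for some $\beta\in\mathbb B$. The set of these losses, which depends on $P$, is denoted by $\mathcal N_0$. Bounded columns and a true linear model of bounded $\ell_1$-norm are the usual conditions in consistency theorems for Boosting [4, 23].

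For a continuously distributed $Y$, the **hard ranking risk** is
$$R^{hard}(f)=\tfrac12-\tfrac12\,\mathbb E\big[\operatorname{sign}(Y-Y')\operatorname{sign}(f(X)-f(X'))\big],$$
where $(X',Y')$ is an independent copy of $(X,Y)$. This is the probability of a misranking, with ties counted as half an error. It is invariant under strictly increasing transformations of $Y$, so unbounded responses are covered.

## 3 Dominating sets of columns

### 3.1 The definition

To a linear model $\beta$ we attach the column measure $\nu_\beta(\{j\})=|\beta_j|$. Our lower bounds on supports apply equally to the selection frequencies used in [23], because a column with a nonzero coefficient has been selected.

**Definition 3.1.** Let $\mathcal F$ be a class of losses.

**a)** A set $S$ is **linearly $\varepsilon$-dominating** if each $L\in\mathcal F$ has a model $\beta\in\mathbb R^p$ with excess risk at most $\varepsilon$ and $\nu_\beta(S^c)=0$.

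**b)** It is **freely $\varepsilon$-dominating** if for each $L\in\mathcal F$ some measurable function of $X_S$ has excess risk at most $\varepsilon$.

**c)** A probability measure $\nu$ on the columns has **rejection constant** $H$ if each $L\in\mathcal F$ has a model $\beta\in\mathbb R^p$ with excess risk at most $\varepsilon$ and $\nu_\beta\le H\nu$.

Let $N^{lin}(\varepsilon,\mathcal F)$, $N^{free}(\varepsilon,\mathcal F)$ and $H(\varepsilon,\mathcal F)$ be the suprema, over all $p$ and $P$, of the smallest size in a), the smallest size in b) and the infimum of the constants in c).

**Remark 3.2.** The set $S$ may be chosen with full knowledge of $P$, and the refit is not constrained in norm. A lower bound therefore holds for every selection algorithm and every sample size. The constant in c) plays the role of the likelihood ratio bound in the rejection sampler of [23].

### 3.2 A first strategy

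One can simply run a selection algorithm for every loss in a fine net.

**Proposition 3.3.** $N^{lin}(\varepsilon,\mathcal C)\le\exp(C\varepsilon^{-1/2})$.

*Proof.* The convex $3$-Lipschitz functions on $[-2,2]$ that vanish at $0$ have an $\varepsilon/4$-net in the supremum norm with $\exp(C\varepsilon^{-1/2})$ elements [3]. For each element, Lemma 2.1 gives a model in $\mathbb B$ with $C\varepsilon^{-2}$ columns and excess risk at most $\varepsilon/2$. Take the union of the supports. $\square$

This looks wasteful. To first order in $\varphi$, the functional $T_\rho$ is affine in $\varphi$. Moreover, up to an error $\delta$, all $\varphi$ lie in a space of dimension $O(1/\delta)$. One might thus expect polynomially many columns to suffice for $\mathcal N_0$. The next section shows that an effect of second order in $\varphi$ rules this out.

## 4 The size of singular parts

### 4.1 Exponentially many singular parts

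**Theorem 4.1.** *Let $K\ge2$ and $0<\gamma\le\frac12$. Let $\mathcal A$ be the set of the $2^K-K-1$ vectors in $\{0,1\}^K$ with at least two ones, and put $\varepsilon_K=\gamma^4/(8\cdot10^8K^4)$. There exist*

- *a law $P$ with orthonormal $\pm1$-valued columns, $\mathbb E[Y|X]=0$ and $\log p\le C(K+\log(1/\gamma))$,*
- *disjoint sets of columns $B_a$, $a\in\mathcal A$,*
- *even, infinitely differentiable losses $\rho_a\in\mathcal N_0$ with $|\rho_a''-1|\le\gamma$,*

*with the following properties.*

**a)** *The column measure $\nu_a$ of the Bayes rule for $\rho_a$ has a share of at least $1-1/(100K)$ of its mass on $B_a$, while $\nu_{a'}(B_a)=0$ for $a'\ne a$.*

**b)** *For every linear space $W$ of functions of $X$ with $\dim W\le|\mathcal A|/2$, there is an $a$ such that all $f\in W$ have excess risk at least $\varepsilon_K$ for $\rho_a$.*

**c)** *Every $\beta\in\mathbb R^p$ with excess risk at most $\varepsilon_K/2$ for $\rho_a$ satisfies $\nu_\beta(B_a)\ge1/8$.*

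One part of the loss moves the M-functional by an amount proportional to an inner product $a\cdot g$. A second, oscillating part reads off the parity of this displacement. Parities as oscillating ridge functions, and dimension bounds from orthogonality, are familiar tools [1, 17]. Here the estimating equation itself produces the parity.

*Proof.* Put $\delta=\gamma/(200K^2)$ and $\theta=\gamma/50$, so that $\varepsilon_K=\theta^2\delta^2/8$. Choose the integer $r$ with $\frac14<2^r\theta\delta\le\frac12$.

*The design.* Let $(g,z)$ be uniform on $\{0,1\}^K\times\{0,1\}^{2r}$. The columns are
$$X_{(a,j)}=(-1)^{a\cdot g+j\cdot z},\qquad (a,j)\in\{0,1\}^K\times\{0,1\}^{2r}.$$
They are orthonormal and determine $(g,z)$. Put $B_a=\{a\}\times\{0,1\}^{2r}$. Let $h\in\{0,1\}$ be $z_1z_2+\dots+z_{2r-1}z_{2r}$ modulo $2$, and let $e_a=(-1)^{a\cdot g+h}$. From
$$(-1)^{z_1z_2}=\tfrac12\big(1+(-1)^{z_1}+(-1)^{z_2}-(-1)^{z_1+z_2}\big)$$
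we see that $e_a$ is a combination of the $4^r$ columns of $B_a$ with coefficients $\pm2^{-r}$.

*The response.* Put $y_b=\frac12+\frac{2b-1}{8K}$ for $b=1,\dots,K$. Given $X$, let
$$Y=\begin{cases}g_by_b&\text{with probability }\frac1{8K}\text{ for each }b,\\[2pt] \frac78-\delta h&\text{with probability }\frac18,\\[2pt] -\frac16\big(\frac1K\sum_bg_by_b+\frac78-\delta h\big)&\text{with probability }\frac34.\end{cases}$$
Then $\mathbb E[Y|X]=0$, and the last value lies in $(-0.3,0)$.

*The losses.* Fix a smooth $v:\mathbb R\to[0,1]$ with support in $(-1,1)$, with $v=1$ on $[-\frac12,\frac12]$ and $|v'|\le3$. Fix a smooth $w:\mathbb R\to[-1,1]$ with $|w'|\le5$ and $w=(-1)^k$ on $[k-\frac14,k+\frac14]$ for every integer $k$. Let $\varphi_a$ be the odd function given for $u\ge0$ by
$$\varphi_a(u)=8K\delta\sum_{b=1}^Ka_b\,v\big(8K(u-y_b)\big)+8\theta\delta\,v(8u-7)\,w\Big(\frac{7/8-u}{\delta}\Big).\tag{4.1}$$
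The $K+1$ summands have disjoint supports inside $(\frac12,1)$. Their derivatives are bounded by $192K^2\delta\le\gamma$ and by $\theta(40+192\delta)\le\gamma$, respectively. Define $\rho_a$ by $\rho_a(0)=0$ and $\rho_a'=\mathrm{id}+\varphi_a$.

*The Bayes rules.* We claim that
$$f_{\rho_a}=\delta\,a\cdot g+\theta\delta\,e_a.\tag{4.2}$$
Call the right side $t$. Then $|t|+\delta\le\delta(K+2)\le1/(16K)$. Consequently $\varphi_a(g_by_b-t)=8K\delta a_bg_b$, and $\varphi_a(Y-t)=0$ at the last value of $Y$. At the second value,
$$\varphi_a(\tfrac78-\delta h-t)=8\theta\delta\,w(h+a\cdot g+\theta e_a)=8\theta\delta\,e_a.$$
Thus $\mathbb E[\varphi_a(Y-t)|X]=t$. Since $\mathbb E[Y-t|X]=-t$, the estimating equation holds, which proves (4.2).

**a)** We have $g_b=(1-(-1)^{g_b})/2$. So the first term of (4.2) uses no block $B_{a'}$ with $a'\in\mathcal A$, and its coefficients have $\ell_1$-norm at most $K\delta\le1/(400K)$. The second term is supported on $B_a$ and has $\ell_1$-norm $2^r\theta\delta\in(\frac14,\frac12]$. This proves a) and shows that $\rho_a\in\mathcal N_0$.

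**b)** Let $\Pi$ be the orthogonal projection onto the span of the orthonormal family $(e_a)_{a\in\mathcal A}$. Then $\Pi f_{\rho_a}=\theta\delta e_a$. The squared norms of the projections of the $e_a$ onto $\Pi W$ sum to $\dim\Pi W\le|\mathcal A|/2$. Hence some $e_a$ has squared distance at least $\frac12$ from $\Pi W$. For this $a$,
$$\inf_{f\in W}\|f-f_{\rho_a}\|^2\ge\theta^2\delta^2/2,\tag{4.3}$$
and (2.2) gives b).

**c)** By (2.2), $\|X\beta-f_{\rho_a}\|\le\theta\delta/2$. Therefore $\theta\delta/2\le\langle X\beta,e_a\rangle\le2^{-r}\nu_\beta(B_a)$. $\square$

### 4.2 The exact exponent

No well-specified example is essentially worse than this one. The reason is the following approximation theorem.

**Theorem 4.2 (Width of the M-functionals).** *For $n\ge2$ let*
$$d_n=\inf_{\dim\mathcal W\le n}\ \sup_{\rho\in\mathcal N}\ \inf_{\Phi\in\mathcal W}\ \sup_\mu|T_\rho(\mu)-\Phi(\mu)|,$$
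*where $\mathcal W$ ranges over linear spaces of bounded measurable functionals of a probability measure $\mu$ on $[-1,1]$. Then $c(\log n)^{-2}\le d_n\le C(\log n)^{-2}$.*

The approximating space need not be spanned by columns. The next lemma repairs this at polynomial cost.

**Lemma 4.3.** *Let $\mathcal G\subset\{X\beta:\beta\in\mathbb B\}$ and $0<\eta\le1$. Suppose that every element of $\mathcal G$ is within distance $\eta$ of a fixed subspace of dimension at most $R$, where $R\ge1$ is an integer. Then there is a set $S$ with $|S|\le5R^4/\eta^6$ such that every $f\in\mathcal G$ is within $6\eta$ of a model $X\beta'$ with support in $S$ and $\|\beta'\|_1\le3R/\eta$.*

Both statements are proved in Section 9.

**Theorem 4.4 (Main theorem).** *We have*
$$\exp(c\,\varepsilon^{-1/4})\le N^{lin}(\varepsilon,\mathcal N_0)\le\exp(C\varepsilon^{-1/4}),$$
*and the same bounds hold for $H(\varepsilon,\mathcal N_0)$.*

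*Proof.* Apply Theorem 4.1 with $\gamma=\frac12$ and the largest $K$ such that $\varepsilon_K\ge2\varepsilon$. Then $K\ge c\varepsilon^{-1/4}$. Part b) gives $N^{lin}>|\mathcal A|/2$. Any probability measure $\nu$ gives mass at most $1/|\mathcal A|$ to some $B_a$, so c) gives $H\ge|\mathcal A|/8$.

For the upper bounds put $\eta=\sqrt{\varepsilon/27}$. Theorem 4.2 provides a space $\mathcal W$ of dimension $R\le\exp(C\eta^{-1/2})$ that approximates every $T_\rho$ within $\eta$. Hence every Bayes rule is within $\eta$ of the space $\{x\mapsto\Phi(P_{Y|X=x}):\Phi\in\mathcal W\}$. Apply Lemma 4.3 to $\{f_\rho:\rho\in\mathcal N_0\}$. By (2.2), the resulting models have excess risk at most $27\eta^2=\varepsilon$. We may assume that $S$ is nonempty. The uniform measure on $S$ then has rejection constant at most $3R|S|/\eta$. $\square$

Misspecification makes the exponent strictly larger.

**Theorem 4.5.** $\exp(c\,\varepsilon^{-1/3})\le N^{lin}(\varepsilon,\mathcal N)\le N^{lin}(\varepsilon,\mathcal C)\le\exp(C\varepsilon^{-1/2})$.

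The upper bound is Proposition 3.3. The lower bound is proved in Section 9.

### 4.3 Consequences for model selection

**Remark 4.6 (Rejection sampling).** A change of measure from a fixed proposal to $\nu^{(\tilde L)}$ can require an exponentially large rejection constant. This happens even if the curvature of $\tilde L$ is within one percent of that of the squared loss. No other reference loss and no mixture of reference losses avoids it.

**Remark 4.7 (Additive models, trees and learned features).** Sums of functions of at most $d$ out of $N$ binary columns form a space of dimension at most $(N+1)^d$. By Theorem 4.1 b), refitting with additive models or with boosted trees of depth $d$ still requires about $2^{K/d}$ columns. Part b) also covers arbitrary learned features followed by a loss-specific linear layer.

**Remark 4.8 (Finite samples).** The effect is visible on a single data set of polynomial size. By the standard Rademacher bound and a union bound, the empirical risk minimizers over $\mathbb B$ for all $\rho_a$ have excess risk at most $C\sqrt{(K+\log p)/n}$, with probability at least $1-2^{-K}$. For fixed $\gamma$, a sample size $n$ of order $K^9$ therefore forces each of them to put mass at least $1/8$ on its own block. Here $\log p$ is of order $n^{1/9}$, which is within the range where $L_2$-Boosting is consistent [4].

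## 5 PoolBoost: one pool of columns for all target losses

In Theorem 4.1, the $K+2r$ columns that encode $(g,z)$ determine all others. We now show that allowing interactions removes the exponential cost for every law $P$.

### 5.1 Change of measure by tilting

Partition $[-1,1]$ into $m\le4/\varepsilon$ intervals of length at most $\varepsilon$. If $Y$ is continuously distributed, let each also have probability at most $\varepsilon$. Let $U$ be the midpoint of the interval that contains $Y$.

The algorithm maintains a pool $S$ and a forecast $q(u|x)>0$ for $U$ that depends on $x$ only through $x_S$. Let $Q$ be the law of $(X,U)$ under which $X$ keeps its distribution and $U$ is drawn from $q(\cdot|X)$. For a test function $G(x,u)$ put
$$\Delta(G)=\mathbb E_PG-\mathbb E_QG,\qquad \mathcal E(q)=-\mathbb E_P\log q(U|X)\ge0.$$

**Lemma 5.1.** *Suppose that $\mathbb E_PG^2\le\sigma^2$, $\mathbb E_QG^2\le\sigma^2$ and $|\Delta(G)|\ge\alpha>0$. Let $\bar G$ be $G$ clipped to $[-\sigma^2/\alpha,\sigma^2/\alpha]$, and let $\kappa=\operatorname{sign}(\Delta(G))\,\alpha/(4\sigma^2)$. Then the* ***tilt*** *$q'(u|x)\propto q(u|x)e^{\kappa\bar G(x,u)}$ satisfies*
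$$\mathcal E(q')\le\mathcal E(q)-\alpha^2/(16\sigma^2).$$

*Proof.* We have $|G-\bar G|\le\alpha G^2/(4\sigma^2)$, so $\kappa\Delta(\bar G)\ge|\kappa|\alpha/2$. Since $|\kappa\bar G|\le\frac14$, we have $e^{\kappa\bar G}\le1+\kappa\bar G+\kappa^2\bar G^2$. Using this for the normalizing constant gives
$$\mathcal E(q)-\mathcal E(q')\ge\kappa\Delta(\bar G)-\kappa^2\sigma^2\ge\alpha^2/(16\sigma^2).\qquad\square$$

### 5.2 The algorithm

A *request* is a loss $L\in\mathcal L$ together with a competing model $\beta\in\mathbb B$, obtained in any way. We split the competitor into levels, as in multilevel Monte Carlo [9]. A fine level involves many columns but has small variance. By Lemma 5.1, a discrepancy at that level pays for correspondingly many columns.

Put $k=\lceil\log_2(4/\varepsilon^2)\rceil$ and $\alpha=\varepsilon/(k+1)$.

> **Algorithm 1: PoolBoost**
>
> **Initialization:** $S=\emptyset$ and $q\equiv1/m$.
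>
> **For** each request $(L,\beta)$, replace $L$ by $L/3$. Run $2^k$ steps of relaxed $L_2$-Boosting with response $X\beta$. Let $M_l$ be the fit after $2^l$ steps, and let $M_{-1}=0$. **Repeat:**
>
> 1. Choose a $[-1,1]$-valued function $F$ of $X_S$ with $\mathbb E_QL(U,F)\le\mathbb E_QL(U,X\beta)+\varepsilon$. For example, minimize $\sum_uq(u|x)L(u,t)$ over a grid of mesh $\varepsilon$.
> 2. If $G_*=L(u,F)-L(u,0)$ has $|\Delta(G_*)|>\alpha$, tilt by $G_*$ with $\sigma=1$.
> 3. Otherwise, if $G_l=L(u,M_l)-L(u,M_{l-1})$ has $|\Delta(G_l)|>\alpha$ for some $0\le l\le k$, add the columns selected in the first $2^l$ steps to $S$ and tilt by $G_l$ with $\sigma=5\cdot2^{-l/2}$.
> 4. Otherwise, return $F$ and pass to the next request.

The algorithm only evaluates $L$ and uses no derivative.

For ranking we use the concentration function $\omega_\varepsilon(\beta)=\sup_tP(t\le X\beta\le t+\varepsilon)$. It is $O(\varepsilon)$ for scores with a bounded density, and it remains meaningful for categorical columns.

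**Theorem 5.2.** *Let $P$ be arbitrary.*

**a)** *Over any sequence of requests, the size of the pool and the total number of tilts are at most $C\varepsilon^{-2}\log^3(1/\varepsilon)$. Every answer satisfies $R_L(F)\le R_L(X\beta)+18\varepsilon$.*

**b)** *There is a set $S$ of at most this size that is freely $18\varepsilon$-dominating for $\mathcal L$.*

**c)** *If $Y$ is continuously distributed, $S$ can be chosen so that, in addition,*
$$\inf_FR^{hard}(F(X_S))\le\inf_{\beta\in\mathbb B}\big\{R^{hard}(X\beta)+C\omega_\varepsilon(\beta)\big\}.$$

*Proof of a) and b).* By Lemma 2.1, $\|M_l-M_{l-1}\|\le5\cdot2^{-l/2}$ and $\|M_k-X\beta\|\le\varepsilon$. Since $|G_l|\le|M_l-M_{l-1}|$ and $X$ has the same law under $P$ and $Q$, Lemma 5.1 applies.

Step 2 lowers $\mathcal E$ by at least $\alpha^2/16$. Step 3 lowers it by at least $2^l\alpha^2/400$ and adds at most $2^l$ columns. Both steps keep $q$ a function of $X_S$. Initially $\mathcal E=\log m$. Hence the numbers of columns and of tilts are at most $400\alpha^{-2}\log m$.

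Write $L_0(u,t)=L(u,t)-L(u,0)$ for the rescaled loss. The $G_l$ sum to $L_0(u,M_k)$. So when $F$ is returned,
$$|\Delta(L_0(U,X\beta))|\le(k+1)\alpha+2\varepsilon=3\varepsilon.\tag{5.1}$$
It follows that
$$\mathbb E_PL_0(U,F)\le\mathbb E_QL_0(U,F)+\varepsilon\le\mathbb E_QL_0(U,X\beta)+2\varepsilon\le\mathbb E_PL_0(U,X\beta)+5\varepsilon.$$
Add $\mathbb E_PL(U,0)$ to both sides. Replacing $U$ by $Y$ costs another $\varepsilon$, and undoing the rescaling gives a).

For b), as long as the pool fails for some loss, submit that loss with its minimizer in $\mathbb B$. By a), each such request enlarges the pool, so the process ends. $\square$

Part c) is proved in Section 9.

**Corollary 5.3 (Independent columns).** *Suppose that $\mathbb E[X_j|X_S]$ is linear in $X_S$ for all $j$ and $S$, as it is for independent centered columns. Then $\mathcal C$ has a linearly $\varepsilon$-dominating set of size at most $C\varepsilon^{-2}\log^3(1/\varepsilon)$.*

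*Proof.* Under $Q$, the variables $U$ and $X$ are independent given $X_S$. By Jensen's inequality, the linear function $F=\mathbb E[X\beta|X_S]$ is admissible in Step 1. Repeat the proof of b) with $\varepsilon/18$ in place of $\varepsilon$. $\square$

The non-constant columns in Theorem 4.1 are pairwise independent. Pairwise independence thus allows exponential growth, while full independence excludes it.

## 6 The exact cost of free refits

**Theorem 6.1.** *We have*
$$c\,\varepsilon^{-2}\le N^{free}(\varepsilon,\mathcal C)\le N^{free}(\varepsilon,\mathcal L)\le C\varepsilon^{-2}\log^3(1/\varepsilon),$$
$$c\,\varepsilon^{-4/3}\le N^{free}(\varepsilon,\mathcal N_0)\le C\varepsilon^{-4/3}\log^3(1/\varepsilon).$$
*The first lower bound already holds for the absolute loss alone.*

The proof is in Section 9.

**Remark 6.2.** By Lemma 2.1 and (2.2), one loss in $\mathcal N_0$ needs at most $\lceil3/\varepsilon\rceil$ columns. The extra factor $\varepsilon^{-1/3}$ is, up to a logarithm, the length of a random summary of $P_{Y|X}$ from which each M-functional can be estimated with mean squared error $\varepsilon$. Related summaries and exponents appear in [12, 13].

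## 7 Outlook

For misspecified linear models we have not found the exact exponent. Theorem 4.5 places it between $1/3$ and $1/2$. We also do not know whether the logarithms in Theorem 6.1 are needed.

Our results concern the number of columns. PoolBoost needs a competitor as input, so it does not remove the difficulty of minimizing a non-convex loss, and the ranking refit in Theorem 5.2 c) is only shown to exist. The lower bounds are worst-case statements with small constants. They use the infinite dimension of the loss class: a family that depends on a fixed number of bounded parameters in a Lipschitz way has a net of polynomial size.

## 8 Conclusion

Singular parts of column measures cannot be avoided by a better selection algorithm. For correctly specified linear models, dominating all nearly quadratic losses takes $\exp(\Theta(\varepsilon^{-1/4}))$ columns in the worst case, and a rejection sampler with a fixed proposal pays the same price. The cost comes from the form of the refit. Once the selected columns may interact, a pool barely larger than the one needed for the absolute loss serves all Lipschitz losses and the hard ranking loss.

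## 9 Technical proofs

### Proof of Theorem 4.2

For the lower bound, take $\gamma=\frac12$ and the smallest $K$ with $|\mathcal A|\ge2n$ in Theorem 4.1. Evaluating the functionals in $\mathcal W$ at the laws $P_{Y|X=x}$ gives a space $W$ of dimension at most $n$. Then (4.3) yields $d_n\ge cK^{-2}\ge c(\log n)^{-2}$.

For the upper bound, let $K=2^k$ and $\delta=K^{-2}$. Since $d_n\le1$ for all $n$, it suffices to reach error $C\delta$ with dimension $e^{CK}$. We enumerate a coarse part of the loss and approximate $T_\rho$ by a polynomial in the remainder. Bounding approximate rank by counting monomials is standard [5]. We let the degree decrease with the scale, which avoids a logarithmic loss.

*Step 1: a polynomial randomization.* For $D\ge1$, let $\xi$ have the Fejér–Korovkin density $J_D$ on the circle,
$$J_D(\xi)\propto\Big|\sum_{j=0}^D\sin\Big(\frac{(j+1)\pi}{D+2}\Big)e^{ij\xi}\Big|^2.$$
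This is an even trigonometric polynomial of degree $D$, and $\mathbb E\cos\xi=\cos(\pi/(D+2))$. For $u=\cos\vartheta$ with $\vartheta\in[0,\pi]$, put $V_D(u)=\cos(\vartheta+\xi)$. Then
$$\mathbb E(V_D(u)-u)^2\le\mathbb E|e^{i\xi}-1|^2\le\pi^2/D^2.\tag{9.1}$$
For bounded measurable $F$,
$$\mathbb EF(V_D(u))=\int_{-\pi}^{\pi}F(\cos s)\,\tfrac12\big(J_D(s-\vartheta)+J_D(s+\vartheta)\big)\,ds.\tag{9.2}$$
The kernel in (9.2) is a combination of the functions $\cos(js)\cos(j\vartheta)$ with $j\le D$. It is therefore a polynomial in $u$ of degree at most $D$.

*Step 2: decomposing the loss.* For $0\le l\le k$ put $A_l=2^{-l}/K$. Let $\varphi_l$ be the piecewise linear interpolant of $\varphi$ on the grid $A_l\mathbb Z\cap[-2,2]$, which has $n_l=4K2^l+1$ nodes. On $[-2,2]$ we have $|\varphi-\varphi_l|\le A_l/4$.

Obtain $\bar\varphi$ from $\varphi_0$ by rounding the node values to the nearest multiple of $1/K$. Then $\bar\varphi(0)=0$, and neighbouring node values differ by $0$ or $\pm1/K$. So there are at most $3^{4K}$ possible functions $\bar\varphi$. With $\zeta_0=\varphi_0-\bar\varphi$ and $\zeta_l=\varphi_l-\varphi_{l-1}$ for $l\ge1$, we have
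$$|\zeta_l|\le A_l,\qquad\Big|\varphi-\bar\varphi-\sum_{l=0}^k\zeta_l\Big|\le\delta/4.$$

*Step 3: the approximation.* For $0\le i<2K^2$ put $t_i=-1+i\delta$ and
$$\Lambda_i=\int\psi(y-t_i)\,d\mu,\qquad\bar\Lambda_i=\int(\mathrm{id}+\bar\varphi)(y-t_i)\,d\mu,\qquad u_{il}=\frac1{A_l}\int\zeta_l(y-t_i)\,d\mu.$$
Note that $|u_{il}|\le1$. Let $D_l=\lceil K2^{-l/2}\rceil$. Using independent randomizations, define
$$Z_i=\bar\Lambda_i+\sum_{l=0}^kA_lV_{D_l}(u_{il}),\qquad\Phi_\rho(\mu)=-1+\delta\sum_i\Pr(Z_i>0).$$
By (9.1) and Minkowski's inequality,
$$\big(\mathbb E(Z_i-\Lambda_i)^2\big)^{1/2}\le\delta/4+\pi\delta\sum_{l\ge0}2^{-l/2}\le11\delta.$$
Write $T=T_\rho(\mu)$. By (2.1) and Chebyshev's inequality,
$$\big|\Pr(Z_i>0)-\mathbf 1\{t_i<T\}\big|\le\min\big\{1,\,484\,\delta^2/(T-t_i)^2\big\}.$$
The $t_i$ are $\delta$ apart, so these errors sum to at most $C$. Moreover, $-1+\delta\,\#\{i:t_i<T\}$ is within $\delta$ of $T$. Hence $|\Phi_\rho(\mu)-T_\rho(\mu)|\le C\delta$ for every $\mu$.

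*Step 4: the dimension.* Apply (9.2) in each coordinate. This shows that $\Pr(Z_i>0)$ is a polynomial in $u_{i0},\dots,u_{ik}$, of degree at most $D_l$ in $u_{il}$, whose coefficients are bounded measurable functions of $\bar\Lambda_i$. Each $u_{il}$ is a linear form in the $n_l$ node values of $\zeta_l$, with coefficients that depend only on $\mu$ and $i$.

Thus $\Phi_\rho(\mu)$ is a polynomial in all these node values, of degree at most $D_l$ in those of $\zeta_l$. Its coefficients are functionals of $\mu$ that depend on $\rho$ only through $\bar\varphi$. Let $\mathcal W$ be the span of these coefficients over all $\bar\varphi$. It contains every $\Phi_\rho$. Using $\binom{n+D}{D}\le(e(1+n/D))^D$, $D_l\le2K2^{-l/2}$ and $n_l/D_l\le5\cdot2^{3l/2}$, we get
$$\log\dim\mathcal W\le4K\log3+\sum_{l=0}^k\log\binom{n_l+D_l}{D_l}\le4K\log3+2K\sum_{l\ge0}2^{-l/2}(3+2l)\le CK.\qquad\square$$

### Proof of Lemma 4.3

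We combine greedy selection as for reduced bases [7] with a determinant potential as in [6]. Given $f_1,\dots,f_n\in\mathcal G$, with $n=0$ at the start, put
$$D_n(f)=\min_{b\in\mathbb R^n}\Big\{\Big\|f-\sum_ib_if_i\Big\|^2+\eta^2\|b\|_2^2\Big\}.$$
As long as possible, choose $f_{n+1}\in\mathcal G$ with $D_n(f_{n+1})>7\eta^2$.

Let $G_n$ be the Gram matrix of $f_1,\dots,f_n$. The Schur complement formula gives
$$\det(I+\eta^{-2}G_{n+1})=\det(I+\eta^{-2}G_n)\,\big(1+\eta^{-2}D_n(f_{n+1})\big).$$
Hence $\det(I+\eta^{-2}G_n)\ge8^n\ge e^{2n}$.

All eigenvalues of $G_n$ are at most $n$. By the Eckart–Young theorem and the hypothesis, all but the $R$ largest sum to at most $n\eta^2$. So the determinant is at most $(1+n/\eta^2)^Re^n$. It follows that $n\le R\log(1+n/\eta^2)\le R\sqrt n/\eta$. The process therefore stops with $n\le R^2/\eta^2$.

If $n=0$, take $S=\emptyset$. Otherwise, each $f\in\mathcal G$ is within $\sqrt7\eta$ of some $\sum_ib_if_i$ with $\|b\|_2\le\sqrt7$, and so $\|b\|_1\le\sqrt{7n}\le3R/\eta$. By Lemma 2.1, each $f_i$ is within $\eta/\sqrt n$ of a model in $\mathbb B$ with at most $5n/\eta^2$ columns. Let $S$ be the union of these supports, and replace each $f_i$ by its model. The total error is at most $2\sqrt7\eta\le6\eta$, and $|S|\le5n^2/\eta^2\le5R^4/\eta^6$. $\square$

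### Proof of Theorem 4.5

Let $K\ge2$ be a power of two and $\Gamma$ a $K\times K$ Hadamard matrix. Keep $y_b$, $v$ and $w$ from the proof of Theorem 4.1, and view each $a\in\mathcal A$ as a subset of $\{1,\dots,K\}$. Put $\delta=1/(1200K^{3/2})$ and $\theta=1/100$.

There are columns $X_1,\dots,X_K$ and one further column $X_a$ for each $a\in\mathcal A$. A row is of one of two equally likely types.

- **Type I.** Draw $i$ uniformly from $\{1,\dots,K\}$. Set $X_b=\Gamma_{ib}$, $X_a=0$ and $y=y_i$.
- **Type II.** Draw $s$ uniformly from $\{\pm1\}^K$. Set $X_b=s_b$, $X_a=\prod_{b\in a}s_b$ and $y=\frac78$.

In both cases, $Y=y$ with probability $\frac14$ and $Y=-y/3$ otherwise. The columns are orthogonal, and $\|X_a\|^2=\frac12$.

Spencer's theorem [21] states that every $K\times K$ matrix with entries in $[-1,1]$ maps some sign vector into $[-6\sqrt K,6\sqrt K]^K$. Fix $a$ and apply it to $\Gamma$ with the columns outside $a$ set to zero. This gives $\sigma\in\{0,\pm1\}^K$ with support $a$ and $\|\Gamma\sigma\|_\infty\le6\sqrt K$. Let $\varphi$ be odd, with
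$$\varphi(u)=4\delta\sum_{i=1}^K(\Gamma\sigma)_i\,v\big(8K(u-y_i)\big)+4\theta\delta\,v(8u-7)\,w\Big(\frac{7/8-u}{\delta}-\frac{|a|}2\Big),\qquad u\ge0.$$
Then $|\varphi'|\le\max\{576\,\delta K^{3/2},\,21\theta\}\le\frac12$, so $\psi=\mathrm{id}+\varphi$ defines a loss in $\mathcal N$.

Let $\beta^a\in\mathbb B$ have coefficient $\delta\sigma_b/2$ on $X_b$, coefficient $\theta\delta\prod_{b\in a}\sigma_b$ on $X_a$, and zero elsewhere. Write $t=X\beta^a$.

On rows of type I, $t=\delta(\Gamma\sigma)_i/2$ and $|t|\le1/(16K)$. Therefore
$$\mathbb E[\psi(Y-t)\mid i]=-t+\delta(\Gamma\sigma)_i=\delta(\Gamma\sigma)_i/2.$$
On rows of type II, let $j$ be the number of $b\in a$ with $\sigma_bs_b=-1$. Then $t=\delta(|a|/2-j+\theta(-1)^j)$ and $|t|\le1/16$. Therefore
$$\mathbb E[\psi(Y-t)\mid s]=-t+\theta\delta(-1)^j=-\delta\,\sigma\cdot s/2.$$

Since $\Gamma^T\Gamma=KI$, the two types contribute $\delta\sigma_b/4$ and $-\delta\sigma_b/4$ to $\mathbb E[\psi(Y-t)X_b]$. Also $\mathbb E[\psi(Y-t)X_{a'}]=0$ for all $a'\in\mathcal A$, because $|a'|\ge2$. So the gradient of the risk vanishes at $\beta^a$.

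By strong convexity, every $\beta$ has excess risk at least $\frac14\|X\beta-X\beta^a\|^2$. If $\beta$ omits $X_a$, this is at least $\theta^2\delta^2/8=cK^{-3}$. For smaller $\varepsilon$, a linearly dominating set must contain all $|\mathcal A|$ columns $X_a$. Taking $K$ as large as this condition allows proves the lower bound. $\square$

### Proof of Theorem 5.2 c)

We add ranking requests $\beta\in\mathbb B$ to PoolBoost. For a score $f$, let $\tau_P(f)$ and $\tau_Q(f)$ be the expectations of $\operatorname{sign}(U-U')\operatorname{sign}(f(X)-f(X'))$ for two independent rows from $P$ and from $Q$, respectively. Put
$$\ell_f(u,t)=\int\operatorname{sign}(u-u')\operatorname{sign}(t-f(x'))\,d(P+Q)(x',u').$$
Then $|\ell_f|\le2$. Since the kernel is symmetric in the two rows,
$$\tau_P(f)-\tau_Q(f)=\Delta\big(\ell_f(U,f(X))\big).\tag{9.3}$$

*Replacement of Step 1.* We choose a function $F$ of $X_S$ with $\tau_Q(F)\ge\tau_Q(X\beta)-\varepsilon$. To see that one exists, write
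$$\tau_Q(f)=\mathbb E\big[\eta(X_S,X_S')\operatorname{sign}(f(X)-f(X'))\big],\qquad\eta(x,x')=\sum_{u,u'}q(u|x)q(u'|x')\operatorname{sign}(u-u').$$
Partition the range of $X_S$ into finitely many cells on which $q(\cdot|x)$ varies by at most $\varepsilon/2$ in $\ell_1$. Since $\eta(x,x)=0$, we have $|\eta|\le\varepsilon/2$ for pairs in the same cell.

Give each cell an independent uniform variable $\xi$ on $(0,1)$. For $x$ in that cell, let $F(x)$ be the $\xi$-quantile of $X\beta$ given $X_S=x$. If $x$ and $x'$ lie in different cells, then $(F(x),F(x'))$ has the conditional law of $(X\beta,X'\beta)$. So the average of $\tau_Q(F)$ over the $\xi$'s is at least $\tau_Q(X\beta)-\varepsilon$, and some realization will do.

*Replacement of Steps 2 and 3.* Put $\omega=\omega_\varepsilon(\beta)$. Covering $[-1,1]$ by intervals of length $\varepsilon$ shows that $\omega\ge\varepsilon/3$. For $t\le t'$,
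$$|\ell_{X\beta}(u,t)-\ell_{X\beta}(u,t')|\le4P(t\le X\beta\le t')\le4\omega\big(1+(t'-t)/\varepsilon\big).$$
Define
$$\tilde\ell(u,t)=\inf_{t'}\big\{\ell_{X\beta}(u,t')+4\omega|t-t'|/\varepsilon\big\}.$$
Then $0\le\ell_{X\beta}-\tilde\ell\le4\omega$ and $|\tilde\ell|\le2$, and $L=\varepsilon\tilde\ell/(4\omega)$ is $1$-Lipschitz in $t$.

In Step 3 we use this $L$, recomputed after each tilt. In Step 2 we use the two tests $\frac12\ell_F(u,F)$ and $\frac12\tilde\ell(u,0)$, which need no new columns. The bound on the pool is unchanged.

When all tests are passed, the argument for (5.1) gives $|\Delta(\tilde\ell(U,X\beta))|\le2\alpha+12\omega$. By (9.3),
$$|\tau_P(X\beta)-\tau_Q(X\beta)|\le2\alpha+16\omega,\qquad|\tau_P(F)-\tau_Q(F)|\le2\alpha.$$
Hence $\tau_P(F)\ge\tau_P(X\beta)-C\omega$. Replacing $U$ by $Y$ changes $\tau_P$ by at most $P(U=U')\le\varepsilon$. Thus $R^{hard}(F)\le R^{hard}(X\beta)+C\omega$.

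Finally, submit requests of either kind as long as the pool fails for one of them, as in the proof of b). $\square$

### Proof of Theorem 6.1

The upper bound for $\mathcal L$ is Theorem 5.2 b). Below, $I$ denotes mutual information.

**Lower bounds.** We use noisy copies of a signal, as is done in [20] for one loss and linear refits. Let $s$ be uniform on $\{\pm1\}^K$, and let $0<\delta\le1/K$ be rational. For each $a\in\{\pm1\}^K$, form a block of $n$ columns with entries $\pm1$ and average exactly $\delta\,a\cdot s$. Given $s$, the entries are arranged uniformly at random, independently across blocks. Then $X$ determines $s$, and each $\delta\,a\cdot s$ is a model in $\mathbb B$.

Let $n\to\infty$ along suitable multiples. For $|S|\le1/(8\delta^2)$, the law of $(s,X_S)$ depends only on how many columns come from each block, so there are finitely many cases. In the limit, the columns in $S$ are conditionally independent signs with means $\delta\,a\cdot s$. A sign with mean $t$ has Kullback–Leibler divergence at most $t^2$ from a fair sign. The limit of $I(s;X_S)$ is therefore at most $|S|\delta^2K\le K/8$. Fix $n$ so large that $I(s;X_S)\le K/4$ for all these $S$.

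By the independence of the $s_b$ and Pinsker's inequality,
$$I(s;X_S)\ge\sum_bI(s_b;X_S)\ge\tfrac12\sum_b\mathbb E\big(\mathbb E[s_b|X_S]\big)^2.$$
Hence
$$\sum_b\mathbb E\operatorname{Var}(s_b|X_S)\ge K/2\qquad\text{whenever }|S|\le1/(8\delta^2).\tag{9.4}$$

First take $K=1$ and $Y=\delta s$. For the absolute loss, $R_L^*=0$. Every function of such an $X_S$ has risk at least
$$\delta\,\mathbb E\big(1-|\mathbb E[s|X_S]|\big)\ge\tfrac\delta2\,\mathbb E\operatorname{Var}(s|X_S)\ge\delta/4.$$
This gives the bound $c\varepsilon^{-2}$.

Next take $K\ge2$ and $\delta=1/(400K^2)$. Given $X$, let $Y=s_by_b$ with probability $1/(8K)$ for each $b$, and let $Y=-\frac1{7K}\sum_bs_by_b$ otherwise. Then $\mathbb E[Y|X]=0$. Define $\varphi_a$ by the first sum in (4.1), now with $a\in\{\pm1\}^K$, and extend it oddly. It is $\frac12$-Lipschitz.

For $t=\delta\,a\cdot s$ we have $\varphi_a(s_by_b-t)=8K\delta a_bs_b$, and $\varphi_a(Y-t)=0$ at the remaining value of $Y$. So $\mathbb E[\varphi_a(Y-t)|X]=t$. The Bayes rule is therefore $\delta\,a\cdot s$, and the loss is well specified. By (9.4), the average over $a$ of $\mathbb E\operatorname{Var}(\delta\,a\cdot s|X_S)$ is at least $\delta^2K/2$. By (2.2), with at most $1/(8\delta^2)=20000K^4$ columns, some loss has excess risk at least $\delta^2K/8=cK^{-3}$. This gives the bound $c\varepsilon^{-4/3}$.

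**Upper bound for $\mathcal N_0$.** Let $K\ge2$ and $\eta=K^{-3/2}$.

*Step 1: a short summary of $\mu=P_{Y|X}$.* Split $[-1,1]$ into $K$ intervals of length $2/K$, with $\mu$-masses $m_b$. Draw $n_b=\lceil Km_b\rceil$ independent points from $\mu$ conditioned on the $b$-th interval, and give each the weight $m_b/n_b$. The resulting probability measure $\hat\mu$ has at most $2K$ atoms.

Given $X$, the variable $\int\psi(y-T_\rho(\mu))\,d\hat\mu$ has mean zero and variance at most
$$\sum_{b:\,m_b>0}\frac{m_b^2}{n_b}\cdot\frac{9}{4K^2}\le\frac94K^{-3}.$$
So $\|T_\rho(\hat\mu)-f_\rho\|\le3\eta$ by (2.1).

Round the atoms of $\hat\mu$ and the values of its distribution function to multiples of $K^{-2}$, and call the result $V$. This moves $\hat\mu$ by at most $3K^{-2}$ in the $1$-Wasserstein distance. By (2.1), $T_\rho$ is $3$-Lipschitz for that distance. Hence
$$\|T_\rho(V)-f_\rho\|\le12\eta\qquad\text{for all }\rho\in\mathcal N.\tag{9.5}$$
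Moreover, $V$ takes at most $\exp(CK\log K)$ values.

*Step 2: the columns.* We use the conditioning argument known from correlation rounding [19]. Put $\lambda=\eta^2/\log^2(1/\eta)$, and let $S$ maximize $I(V;X_S)-\lambda|S|$. Comparison with $\emptyset$ and with $S\cup J$ gives
$$|S|\le CK^4\log^3K,\qquad I(V;X_J|X_S)\le\lambda|J|\quad\text{for every }J.$$
Let $\tilde P$ be the law under which $X$ and $(V,X_S)$ keep their distributions, but $V$ and $X$ are independent given $X_S$. On events determined by $(V,X_S,X_J)$, the Kullback–Leibler divergence of $P$ from $\tilde P$ is $I(V;X_J|X_S)$. It dominates the squared Hellinger distance, and hence $(\sqrt{P(A)}-\sqrt{\tilde P(A)})^2$ for every such event $A$. Thus
$$\tilde P(A)\le2P(A)+2\lambda|J|.\tag{9.6}$$

*Step 3: the refit.* Let $\rho\in\mathcal N_0$, $f=f_\rho=X\beta$ and $Z=T_\rho(V)$. For $h\in[\eta,2]$ put $k_h=\lceil32h^{-2}\log(2/\eta^2)\rceil$. Let $M$ be the average of $k_h$ independent draws, each equal to $\operatorname{sign}(\beta_j)X_j$ with probability $|\beta_j|$ and to zero with the remaining probability. By Hoeffding's inequality, $|M-f|>h/4$ has probability at most $\eta^2$ given $X$.

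Apply (9.6) to $A=\{|Z-M|>h/2\}$ and average over the drawn indices. This gives
$$\tilde P(|Z-f|>h)\le2P(|Z-f|>h/4)+3\eta^2+2\lambda k_h.$$
Integrate against $2h\,dh$ over $[\eta,2]$ and use (9.5):
$$\mathbb E_{\tilde P}(Z-f)^2\le13\eta^2+32\,\mathbb E_P(Z-f)^2+C\lambda\log^2(1/\eta)\le C\eta^2.$$
Under $\tilde P$, the variables $Z$ and $f$ are independent given $X_S$. So the left side is at least $\mathbb E\operatorname{Var}(f|X_S)$. By (2.2), the function $\mathbb E[f|X_S]$ has excess risk at most $CK^{-3}$. Taking $K=\lceil C\varepsilon^{-1/3}\rceil$ completes the proof. $\square$
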